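\documentclass[11pt]{article}
\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}

\title{\textbf{Sharp Diagonal Stability of Rademacher Sums}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $p\ge3$, equal coefficients maximize the $p$-th moment of a normalized
Rademacher sum of length $n$. We study the largest multiple of
$\sum_i(a_i^2-1/n)^2$ that can be subtracted from this bound. We determine it
in every dimension for every $p\ge4$, which gives the optimal
finite-dimensional form of the Gaussian stability inequality of Gao and Qian.
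At $p=3$ we determine it in every odd dimension and prove their conjecture
that the best dimension-free constant is $5\sqrt3-6\sqrt2$. Both results come
from one second-order condition at a maximizer. We also construct examples
showing that the one-spike extremal principle, known for $p\ge5$, fails for
every $4<p<5$.
\end{abstract}

\section{Introduction}

Let $\eps_1,\eps_2,\ldots$ be independent Rademacher signs and let
$a\in\R^n$ be a unit vector. Put
\[
S=\sum_{i=1}^n a_i\eps_i,\qquad q=\sum_{i=1}^n a_i^4,\qquad
\Delta_n=\sum_{i=1}^n\Bigl(a_i^2-\frac1n\Bigr)^2=q-\frac1n .
\]
With $S_n=\eps_1+\cdots+\eps_n$ and $G$ standard Gaussian, write
$M_n=\E|S_n/\sqrt n|^p$ and $\mu_p=\E|G|^p$. For $p\ge3$, the results of Eaton
\cite{Eaton} and Komorowski \cite{Komorowski} give $\E|S|^p\le M_n\le\mu_p$.
For $n\ge2$, let $D_{p,n}$ be the largest constant such that
\begin{equation}\label{eq:stab}
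\E|S|^p\le M_n-D_{p,n}\,\Delta_n
\end{equation}
for all unit vectors $a\in\R^n$, and let $D_p=\inf_nD_{p,n}$.

Jakimiuk \cite{Jakimiuk} introduced \eqref{eq:stab} under the name diagonal
stability. He proved that $D_p>0$ for $p>3$, with constants that are not
sharp. Gao and Qian \cite{GQ} treated the endpoint and showed that
\[
0.0133\ldots=\tfrac3{16}(5\sqrt2-7)\le D_3\le D_{3,3}=5\sqrt3-6\sqrt2=0.1749\ldots .
\]
They conjectured that the upper bound is the true value
\cite[Conjecture 6.6]{GQ}. They also proved the Gaussian stability inequality
\begin{equation}\label{eq:GQ}
\E|S|^p\le\mu_p-(\mu_p-1)q,\qquad p\ge4,
\end{equation}
in \cite[Theorem 1.1]{GQ}. Related estimates for even moments of more general
laws are due to Ch\'avez and Sheng \cite{CS}. The best stability constant in
Szarek's $L_1$ inequality was recently found by Xie \cite{Xie}.

\subsection{Main results}

The line in \eqref{eq:GQ} joins a coordinate vector to the Gaussian law, which
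no finite sum attains. In a fixed dimension the Gaussian endpoint can be
replaced by the flat vector.

\begin{theorem}[The finite-dimensional chord]\label{thm:chord}
Let $p\ge4$ and $n\ge3$. Then
\[
D_{p,n}=\frac n{n-1}(M_n-1),\qquad\text{that is,}\qquad
\E|S|^p\le1+(M_n-1)\,\frac{1-q}{1-1/n}.
\]
For $p>4$, equality holds exactly at the flat vector and the coordinate
vectors, up to signs.
\end{theorem}

For $p>4$ these constants increase strictly to $\mu_p-1$. Thus
Theorem~\ref{thm:chord} is strictly stronger than \eqref{eq:GQ} whenever
$q<1$, and no further improvement that is affine in $q$ is possible in any
dimension $n\ge3$.

At the third moment the answer depends on the parity of $n$.

\begin{theorem}[The sharp constant at the third moment]\label{thm:third}
Let $p=3$. For every odd $n\ge3$,
\begin{equation}\label{eq:cn}
D_{3,n}=c_n:=2^{1-n}\binom{n-1}{(n-1)/2}(n-1)\sqrt n\,
\bigl(\sqrt n-\sqrt{n-1}\bigr)^2 .
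\end{equation}
Up to signs and permutations, equality holds in \eqref{eq:stab} exactly at the
flat vector and at $(1,\ldots,1,0)/\sqrt{n-1}$. The numbers $c_n$ increase from
$5\sqrt3-6\sqrt2$ to $1/(2\sqrt{2\pi})$. For every even $n$,
\[
D_{3,n}\ge\frac{17}{16}\cdot\frac1{2\sqrt{2\pi}} .
\]
\end{theorem}

\begin{corollary}[Dimension-free constants]\label{cor:free}
The conjecture of Gao and Qian holds, and
\[
D_3=5\sqrt3-6\sqrt2,\qquad
D_p=p\,2^{p/2-3}\quad(4\le p\le6),\qquad
D_p=2^{p/2}-2\quad(p\ge6).
\]
\end{corollary}

For $p\ge5$, Bara\'nski, Murawski, Nayar, and Oleszkiewicz
\cite[Lemma 8]{BMNO} proved that, when $n$ and $q$ are fixed, $\E|S|^p$ is
maximized by a vector $(c,d,\ldots,d)$ with $c\ge d\ge0$. The
finite-dimensional envelope of \cite[Proposition 4.1]{GQ} is this statement
with $c$ and $d$ made explicit. Its range cannot be extended into $4<p<5$, so
Theorem~\ref{thm:chord} cannot be reached through it there.

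\begin{proposition}[The threshold $p=5$]\label{prop:five}
Let $4<p<5$. For every sufficiently large even $n$ and every $q>1/n$
sufficiently close to $1/n$, the one-spike vector with parameter $q$ does not
maximize $\E|S|^p$ among unit vectors in $\R^n$ with that parameter.
\end{proposition}

\subsection{Proof architecture}

The arguments of \cite{Jakimiuk,GQ} for \eqref{eq:stab} add up the gains from
repeated transfers between two coordinates. We study a maximizer of
$\E|S|^p+Cq$ instead. Section~\ref{sec:second} shows that, at such a point, the
mixed derivatives are large on average across every partition of the support.
Section~\ref{sec:chord} proves that they are too small unless the vector is
flat, which gives Theorem~\ref{thm:chord}. Inequality \eqref{eq:GQ} is used
there for flat vectors and $4<p<5$. In Section~\ref{sec:third} the same
condition forces a large gap between the coordinates of a non-flat maximizer
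at $p=3$. Haagerup's Fourier method \cite{Haagerup} then leaves a single
one-parameter family. Section~\ref{sec:five} proves
Proposition~\ref{prop:five}.

\subsection{Statement of AI use}

This paper was written by an AI system. No proof relies on computer
calculation.

\section{Second-order conditions on the simplex}\label{sec:second}

Take $a_i\ge0$, put $x_i=a_i^2$, and set
\[
F(x)=\E\Bigl|\sum_i\sqrt{x_i}\,\eps_i\Bigr|^p,\qquad s=\frac p2,\qquad \tau=s(s-1).
\]
The function $F$ is homogeneous of degree $s$ and is $C^2$ in its positive
coordinates. Subscripts on $F$ denote partial derivatives. Let $u_k$ have $k$
coordinates equal to $1/k$ and the others zero. Inequality \eqref{eq:stab}
holds with a constant $C$ exactly when $u_n$ maximizes $F+Cq$ on the simplex.

\subsection{Two coordinates}

Fix $i,j$ with $x_i>x_j>0$, and put
\[
A=x_i+x_j,\quad \zeta=2a_ia_j,\quad z_\pm=A\pm\zeta,\quad
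R=\sum_{k\ne i,j}a_k\eps_k,\quad g(z)=\E|R+\sqrt z\,\eps_i|^p .
\]
Let $V$ have density $\frac34(1-v^2)$ on $[-1,1]$ and let $Z$ be uniform on
$[z_-,z_+]$, with $R,V,Z$ independent. Integration by parts gives, as in
\cite[Lemma 2.1]{Jakimiuk},
\begin{equation}\label{eq:g2}
g''(z)=\begin{cases}
\frac1{12}\,p(p-1)(p-2)(p-3)\,\E|R+\sqrt z\,V|^{p-4},&p>3,\\[2pt]
\frac34\,z^{-3/2}\,\E(z-R^2)_+,&p=3.
\end{cases}
\end{equation}
In particular $g''\ge0$. Put $\sigma=\sigma_{ij}=\E g''(Z)$. Since
$F=\frac12(g(z_+)+g(z_-))$, the chain rule yields
\begin{equation}\label{eq:pair}
F_j-F_i=2(x_i-x_j)\sigma,\qquad
F_{ij}=\sigma+\frac{z_+g''(z_+)-z_-g''(z_-)}{\zeta}.
\end{equation}

\begin{lemma}\label{lem:pair}
If $x$ maximizes $F+Cq$ on the simplex and $x_i>x_j>0$, then
\[
\sigma_{ij}=C,\qquad g''(z_+)+g''(z_-)\le2C .
\]
\end{lemma}

\begin{proof}
Vary $\zeta\in(0,A)$ while $A$ and the other coordinates stay fixed. Up to a
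constant, $F+Cq$ equals $\frac12\bigl(g(A+\zeta)+g(A-\zeta)-C\zeta^2\bigr)$. Its
first derivative vanishes and its second derivative is nonpositive.
\end{proof}

\subsection{A cut inequality}

Partition the support of $x$ into nonempty sets $I$ and $J$. Define
\[
w=\sum_{i\in I}x_i,\quad
\bar x_I=\frac1w\sum_{i\in I}x_i^2,\quad
\bar x_J=\frac1{1-w}\sum_{j\in J}x_j^2,\quad
X=(1-w)\bar x_I+w\bar x_J .
\]
Angle brackets denote the average over $(i,j)\in I\times J$ with weights
$x_ix_j/(w(1-w))$.

\begin{lemma}[Cut inequality]\label{lem:cut}
If $x$ maximizes $F+Cq$ on the simplex, then
\[
\langle F_{ij}\rangle\ge\tau F+(p-2)Cq-(p-4)CX .
\]
\end{lemma}

\begin{proof}
On the support of $x$ we have $F_i+2Cx_i=\lambda$, and Euler's identity gives
$\lambda=sF+2Cq$. Let $H$ be the Hessian of $F+Cq$ in these coordinates.
Euler's identity for $F_i$ gives
\[
(Hx)_i=(s-1)F_i+2Cx_i=\tau F+(p-2)Cq-(p-4)Cx_i .
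\]
Let $\xi=x\mathbf 1_I/w$ and $\xi'=x\mathbf 1_J/(1-w)$, so that
$x=w\xi+(1-w)\xi'$. The right-hand side in the lemma equals
\[
H\bigl(x,(1-w)\xi+w\xi'\bigr)=H(\xi,\xi')+w(1-w)H(\xi-\xi',\xi-\xi').
\]
The last term is nonpositive because the coordinates of $\xi-\xi'$ sum to zero.
Finally $H(\xi,\xi')=\langle F_{ij}\rangle$, since the Hessian of $q$ is diagonal.
\end{proof}

\section{The finite-dimensional chord for $p\ge4$}\label{sec:chord}

At $p=4$ we have $F=3-2q$, so $D_{4,n}=2$ for all $n$. Assume $p>4$ and write
\[
\alpha=p-4,\qquad\gamma=\frac\alpha2,\qquad t=1-q,\qquad
Q(x)=\frac{F(x)-1}{t},\qquad Q_k=Q(u_k).
\]

\subsection{An upper bound for the mixed derivatives}

Set
\[
\psi(r,z)=\frac{(\alpha+1)(\alpha+3)}3\,\E|r+\sqrt z\,V|^\alpha,\qquad
\chi=\psi-r\,\partial_r\psi,\qquad
\theta=\theta_{ij}=\tau\,\E\chi(R,Z).
\]
Then $\psi(0,z)=z^\gamma$ and $g''(z)=\tau\E\psi(R,z)$. By \eqref{eq:pair},
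$F_{ij}=3\sigma+2\E[Zg'''(Z)]$. Homogeneity gives
$2z\,\partial_z\psi=\alpha\psi-r\,\partial_r\psi$, and therefore
\begin{equation}\label{eq:theta}
F_{ij}=(p-2)\sigma+\theta .
\end{equation}
This identity and the first identity in \eqref{eq:pair} extend by continuity
to $x_j=0$, where $Z=x_i$.

\begin{lemma}\label{lem:kernel}
Let $x$ lie in the simplex and let $x_i>x_j\ge0$.
\begin{enumerate}
\item[(a)] If $p\ge5$, then $\theta\le\tau\E Z^\gamma\le\sigma$.
\item[(b)] If $4<p<5$, then $\theta\le\tau\,(A+\E R^4/A)^\gamma$.
\item[(c)] If $4<p<5$ and $\sigma\le\mu_p-1$, then $\theta\le\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Here $\psi$ is even and convex in $r$, so $\chi\le\psi(0,z)\le\psi$.

(b) Let $0<\alpha<1$ and $r\ge0$. For $r\le1$, direct integration gives
\[
\psi(r,1)=\frac{(\alpha+3)\bigl[(1+r)^{\alpha+2}+(1-r)^{\alpha+2}\bigr]
-(1+r)^{\alpha+3}-(1-r)^{\alpha+3}}{2(\alpha+2)} .
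\]
Expanding in powers of $r$, we obtain
\begin{equation}\label{eq:series}
\psi(r,1)=1+\frac{\alpha(\alpha+3)}2r^2-\sum_{l\ge2}b_lr^{2l},\qquad
b_l=-\binom\alpha{2l}\frac{(\alpha+1)(\alpha+3)}{(2l-1-\alpha)(2l-3-\alpha)}>0 .
\end{equation}
Hence $\chi(r,1)$ is convex in $r^2$ on $[0,1]$. Its endpoint values are $1$ and
$2^\alpha(1-\alpha)\le1$. By scaling, $\chi(r,z)\le z^\gamma$ for $r\le\sqrt z$.

For $r\ge\sqrt z$, Jensen's inequality for the powers $\alpha$ and $\alpha-1$ gives
\begin{equation}\label{eq:outside}
\psi\le(1+\alpha)\Bigl(1+\frac\alpha3\Bigr)r^\alpha,\qquad
r\,\partial_r\psi\ge\alpha(1+\alpha)\Bigl(1+\frac\alpha3\Bigr)r^\alpha .
\end{equation}
Thus $\chi\le e^{\alpha/3}r^\alpha\le(2r^2)^\gamma$ in this range. Altogether
$\chi(r,z)\le\max(z,2r^2)^\gamma$.

The variable $Z$ is dominated in the convex order by the uniform law on
$[0,2A]$. So $\E\max(Z,y)\le A+y^2/(4A)$ for $y\ge0$. Taking $y=2R^2$ and using
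the concavity of the power $\gamma$ proves (b).

(c) Put $\rho=\E R^2=1-A$, so that $\E R^4\le3\rho^2$. If $\rho\le1/4$, then
$A+\E R^4/A\le1$ and (b) applies. Suppose $\rho>1/4$. Then $Z\le3/2$. Define
\[
B(r)=\frac{r^2}{2\rho}-\frac{r^4}{16\rho^2}\le\min(1,2r^2),
\qquad\text{and note that}\quad \E B(R)\ge\frac5{16}.
\]
We claim that, for $0<z\le3/2$ and all $r\ge0$,
\begin{equation}\label{eq:minorant}
r\,\partial_r\psi(r,z)\ge\alpha\Bigl(1+\frac\alpha3\Bigr)\Bigl(\frac32\Bigr)^{\gamma}B(r).
\end{equation}
For $r\ge\sqrt z$ this follows from \eqref{eq:outside}, because
\[
(1+\alpha)r^\alpha\ge(4r^2)^\gamma\ge(3/2)^\gamma\min(1,2r^2).
\]
For $r\le\sqrt z$, divide \eqref{eq:minorant} by $r^2$. The left-hand side
becomes concave in $r^2$ by \eqref{eq:series}, and the right-hand side becomes
affine. The endpoint $r=\sqrt z$ has been checked. At $r=0$ the left-hand side is
\[
\alpha(\alpha+3)z^{\gamma-1}\ge2\alpha(1+\alpha/3)(3/2)^\gamma,
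\]
while $B(r)/r^2\le2$. This proves the claim.

Since $(3/2)^\gamma\ge1+\alpha/5$, averaging \eqref{eq:minorant} gives
\[
\sigma-\theta\ge\tau\,\frac{5\alpha}{16}\Bigl(1+\frac\alpha2\Bigr).
\]
Appendix~\ref{app:gauss} shows that
\begin{equation}\label{eq:mu}
\mu_p-1\le\tau+\tau\,\frac{5\alpha}{16}\Bigl(1+\frac\alpha2\Bigr),\qquad0\le\alpha\le1 .
\end{equation}
Together with $\sigma\le\mu_p-1$, these two bounds give $\theta\le\tau$.
\end{proof}

\subsection{Three coordinates}

The next proof uses the classical interpolation argument behind Gaussian
quadrature.

\begin{lemma}\label{lem:three}
Let $4<p\le6$. If $x$ has two or three nonzero coordinates, then $Q(x)\le Q_3$,
with equality only for permutations of $u_3$. Moreover $Q_3>\tau$.
\end{lemma}

\begin{proof}
The variable $Y=S^2$ has mean $1$ and variance $2t$, where
$t=2(x_1x_2+x_1x_3+x_2x_3)$. By Newton's inequality,
\[
\E(Y-1)^3=48x_1x_2x_3\le4t^2 .
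\]
Define $\eta\in(0,\log3]$ by $\cosh\eta=1+t$, and let $Y'$ take the values
$e^{\pm\eta}$ with mean $1$. Its variance is $2t$ and its third central moment
is $4t^2$.

Let $\Pi$ be the cubic that agrees with $y^s$ to first order at $e^{\pm\eta}$.
Since $2<s\le3$, the third derivative of $y^s$ is positive and the fourth is
nonpositive. Hence $\Pi$ has positive leading coefficient and $\Pi(y)\ge y^s$ on
$[0,\infty)$. Consequently
\[
F\le\E\Pi(Y)\le\E\Pi(Y')=\frac{\cosh((s-\frac12)\eta)}{\cosh(\eta/2)},
\]
which rearranges to
\[
Q(x)\le2\,\frac{\sinh(s\eta/2)}{\sinh\eta}\cdot
\frac{\sinh((s-1)\eta/2)}{\sinh(\eta/2)} .
\]
Both quotients increase strictly with $\eta$, and the bound tends to $\tau$ as
$\eta\downarrow0$. The value $\eta=\log3$ occurs only at $u_3$, where $Y$ and
$Y'$ have the same law.
\end{proof}

\subsection{Proof of the chord theorem}

\begin{proof}[Proof of Theorem~\ref{thm:chord}]
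Let $C=\max_{3\le k\le n}Q_k$. The function $F+Cq$ equals $1+C$ at the vertices
of the simplex and at some $u_k$ with $k\ge3$. It therefore has a maximizer $x$
that is not a vertex, and every such maximizer satisfies
\begin{equation}\label{eq:lower}
F(x)\ge1+Ct .
\end{equation}
We show that $x=u_n$. Then \eqref{eq:lower} forces $C=Q_n$, the maximum is
$1+C$, and the theorem follows with its equality cases.

Order the support as $x_1\ge\cdots\ge x_k>0$. For $p<5$, inequalities
\eqref{eq:GQ} and \eqref{eq:mu} give
\begin{equation}\label{eq:Cbound}
C\le\mu_p-1\le\tau(1+\gamma).
\end{equation}

\emph{Step 1: a necessary condition.}
Suppose $x_l>x_{l+1}$ for some $l<k$. Take $I=\{1,\ldots,l\}$, let $J$ be the
rest of the support, and put $d=2X-t$. By Lemma~\ref{lem:pair},
$\sigma_{ij}=C$ on $I\times J$. Since $\tau-(p-2)=\gamma(1+\gamma)$,
Lemma~\ref{lem:cut} together with \eqref{eq:theta} and \eqref{eq:lower} gives
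\begin{equation}\label{eq:necessary}
\langle\theta_{ij}\rangle-\tau\ge\gamma C(\gamma t-d).
\end{equation}
For $p<5$, Lemma~\ref{lem:kernel}(c) gives $\theta_{ij}\le\tau$. For $p\ge5$, put
$\sigma_0=\tau\E Z^\gamma$. Because $\zeta^2=4x_ix_j\le2t$,
\[
\E Z^\gamma\le\E e^{\gamma(Z-A)}\le e^{\gamma^2\zeta^2/6}\le e^{\gamma^2t/3}.
\]
Lemma~\ref{lem:kernel}(a) then gives
\[
\theta_{ij}-\tau\le\sigma_0-\tau\le\sigma_0\log(\sigma_0/\tau)\le C\gamma^2t/3 .
\]
In both ranges, \eqref{eq:necessary} therefore implies
\begin{equation}\label{eq:d}
d\ge\tfrac23\gamma t>0 .
\end{equation}

\emph{Step 2: there is no such cut with $l\ge2$.}
Suppose $l\ge2$, and write $c=\bar x_J$ and $v=1-w$. Then $c\le v$ and
$c\le x_l\le w/2$. In particular $w\bar x_I\le(w-c)^2+c^2$. Hence
\[
d=(2-w)\bar x_I+(1+w)c-1\le-v^2-3vc+2c^2+\frac{4vc^2}{w}\le0,
\]
where we used $2c^2\le v^2+vc$ and $4vc^2/w\le2vc$. This contradicts
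\eqref{eq:d}.

\emph{Step 3: there is no spike.}
If $x\ne u_k$, Step 2 shows that its nonzero coordinates are $(w,y,\ldots,y)$,
with $m=k-1$ copies of some $y<w$.

For $p\le6$, Lemma~\ref{lem:three} and \eqref{eq:lower} exclude $m\le2$. For
$p>6$ and $m=1$, the function $g''(z)=\tau z^\gamma$ is strictly convex. Then
$g''(z_+)+g''(z_-)>2\sigma$, contrary to Lemma~\ref{lem:pair}. So either $m\ge3$,
or $m=2$ and $\gamma>1$.

For the cut $I=\{1\}$ we have $X=(m+1)wy$ and $t=X+(m-1)y$. Thus
\[
d=y\bigl(2-m(m+1)y\bigr),\qquad d=(m+1)wy-(m-1)y\le2wy<\frac tm .
\]
If $p\ge5$, then $1/m\le2\gamma/3$ in each remaining case, contradicting
\eqref{eq:d}.

Let $p<5$, so that $m\ge3$. Here $A=1-(m-1)y$ and $\E R^4=(m-1)(3m-5)y^2$. For
integers $m$ we have
\[
m(m+1)-2(4m-6)=(m-3)(m-4)\ge0,
\]
so $1-(4m-6)y\ge d/(2y)>0$. It follows that
\[
1-A-\frac{\E R^4}A=\frac{(m-1)y\,\bigl(1-(4m-6)y\bigr)}A\ge\frac{m-1}2\,d\ge d .
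\]
By Lemma~\ref{lem:kernel}(b), $\theta_{1j}\le\tau(1-d)^\gamma\le\tau-\gamma\tau d$.
Now \eqref{eq:necessary} and $t>3d$ give
\[
\tau d\le C(d-\gamma t)<C(1-3\gamma)d .
\]
This is impossible by \eqref{eq:Cbound}. Hence $x=u_k$.

\emph{Step 4: the support is full.}
Suppose $2\le k<n$ and consider the pair $(1,k+1)$. By Euler's identity and
\eqref{eq:pair}, $F_1=sF$ and $F_{k+1}=sF+2\sigma/k$. Moving mass from the first
coordinate to coordinate $k+1$ cannot increase $F+Cq$, so $\sigma\le C$.

Euler's identity for $F_{k+1}$ reads $F_{1,k+1}=(s-1)F_{k+1}$. It is valid on
the boundary because the pure second derivatives of $F$ are bounded, by
\eqref{eq:g2}. Combining it with \eqref{eq:theta} and \eqref{eq:lower}, we get
\[
\theta=\tau F-(p-2)\sigma t\ge\tau+\gamma(1+\gamma)\sigma t>\tau .
\]
Since $Z=1/k$, this contradicts Lemma~\ref{lem:kernel}(a) if $p\ge5$. If $p<5$,
it contradicts Lemma~\ref{lem:kernel}(c). Thus $k=n$.
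\end{proof}

\subsection{The dimension-free constant}

\begin{proof}[Proof of Corollary~\ref{cor:free} for $p>4$]
In dimension two, $R=0$ and $A=1$. Along the simplex,
\[
-\frac{\dd F}{\dd q}=\sigma=\tau\,\E(1+\zeta U)^\gamma,
\]
where $U$ is uniform on $[-1,1]$ and $\zeta$ runs from $0$ at a vertex to $1$ at
$u_2$. The quotient $(M_2-F)/\Delta_2$ is the average of $\sigma$ between $x$ and
$u_2$.

For $p\le6$, the function $\sigma$ is nonincreasing in $\zeta$. Hence
\[
D_{p,2}=\frac{\tau2^\gamma}{1+\gamma}=p\,2^{p/2-3}\le\tau<Q_3 .
\]
For $p\ge6$, it is nondecreasing, so $D_{p,2}=Q_2=2^{p/2}-2$.
Theorem~\ref{thm:chord}, applied to $u_2$ and $u_3$, gives
$D_{p,n}=Q_n\ge\max(Q_2,Q_3)$ for $n\ge3$. In both ranges $D_p=D_{p,2}$.
\end{proof}

\section{The sharp constant at the third moment}\label{sec:third}

Throughout this section $p=3$ and $\mu=\mu_3=\sqrt{8/\pi}$. Note that
$\mu/8=1/(2\sqrt{2\pi})$.

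\subsection{A quadratic form of Haagerup's bound}

For $0\le x\le1$ and $y=1/n$, define
\[
\omega(x)=\int_0^\infty e^{-r}\,\frac{\tanh(xr/2)}{2r}\dd r,\qquad
h(x)=\mu e^{-\omega(x)},
\]
\[
\kappa(x)=1-\frac{2y+x}4-\frac{3y^2+2xy+x^2}3 .
\]
The elementary bounds on $\tanh$ give $x/4-x^3/24\le\omega(x)\le x/4$.

\begin{lemma}\label{lem:haagerup}
If $x_1$ is the largest coordinate of $x$, then
\begin{equation}\label{eq:haagerup}
F(x)\le h(y)-\frac\mu8\bigl(1+\kappa(x_1)\bigr)\Delta_n .
\end{equation}
For even $m$, with $P_m=\mathbb P(S_m=0)$, one has $M_m=h(1/m)=2\sqrt m\,P_m$.
\end{lemma}

\begin{proof}
Following Haagerup \cite{Haagerup}, apply the weighted arithmetic--geometric
mean inequality to the characteristic function:
\[
F=\frac{12}\pi\int_0^\infty\Bigl(\prod_i\cos(a_ir)-1+\frac{r^2}2\Bigr)\frac{\mathrm dr}{r^4}
\le\sum_{x_i>0}x_i\,\frac{12}\pi\int_0^\infty
\Bigl(|\cos(a_ir)|^{1/x_i}-1+\frac{r^2}2\Bigr)\frac{\mathrm dr}{r^4}.
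\]
Equality holds at $u_m$ for even $m$. To evaluate the integrals, let $\nu>1$,
$f(r)=|\cos r|^\nu-1+\nu r^2/2$, and $W_\nu=\int_0^{\pi/2}\cos^\nu r\dd r$.
Integrate by parts twice and use $\sum_{k\in\mathbb Z}(r+k\pi)^{-2}=\sin^{-2}r$.
This gives
\[
\int_0^\infty\frac{f(r)}{r^4}\dd r
=\frac16\int_0^{\pi/2}\Bigl(\nu(\nu-1)\cos^{\nu-2}r
+\nu\,\frac{1-\cos^\nu r}{\sin^2r}\Bigr)\dd r=\frac{\nu^2W_\nu}3 .
\]
After rescaling, the factor multiplying $x_i=1/\nu$ is
\begin{equation}\label{eq:hW}
\frac4\pi\sqrt\nu\,W_\nu
=\mu\,\frac{\Gamma((\nu+1)/2)}{\sqrt{\nu/2}\;\Gamma(\nu/2)}=h(1/\nu).
\end{equation}
The last equality is the standard integral formula for
$\log\Gamma(z+\frac12)-\log\Gamma(z)-\frac12\log z$. The case $\nu=1$ follows by
continuity. Thus $F\le\sum_ix_ih(x_i)$, and the formula for $M_m$ follows from
$W_m=\pi P_m/2$.

Next, $0\le\omega'\le1/4$, and integration by parts gives
\[
2\omega'+x\omega''=\frac14\int_0^\infty\frac{(1+r)e^{-r}}{\cosh^2(xr/2)}\dd r
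\ge\frac{1-x^2}2,
\]
where we used $\cosh^{-2}v\ge1-v^2$. Since $\mu(1-x/4)\le h\le\mu$,
\[
-(xh)''=h\,\bigl(2\omega'+x\omega''-x\omega'^2\bigr)
\ge\frac\mu2\Bigl(1-\frac{3x}8-x^2\Bigr).
\]
Integrating twice from $y$ yields
\[
xh(x)\le yh(y)+\bigl(h(y)+yh'(y)\bigr)(x-y)
-\frac\mu8\bigl(1+\kappa(x)\bigr)(x-y)^2 .
\]
Sum over the coordinates and use that $\kappa$ is decreasing.
\end{proof}

\subsection{One small coordinate}

Let $n=m+1$ be odd and write $P=P_m$. We have the classical identity
$\E|S_m|=mP$, and Lemma~\ref{lem:haagerup} gives $\E|S_m|^3=2m^2P$. Hence, at the
point $x$ proportional to $(1,\ldots,1,b^2)$ with $0\le b\le1$,
\begin{equation}\label{eq:family}
F=P\,\frac{2m^2+3mb^2+b^3}{(m+b^2)^{3/2}},\qquad q=\frac{m+b^4}{(m+b^2)^2}.
\end{equation}
In particular $M_n=P(2n-1)/\sqrt n$, and the constant in \eqref{eq:cn} satisfies
\begin{equation}\label{eq:cn2}
c_n=mn(M_n-M_m)=\frac{M_m}2\cdot\frac{\sqrt{mn}}{(\sqrt m+\sqrt n)^2}<\frac{M_m}8 .
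\end{equation}
Both factors in the product increase with $n$, to $\mu/2$ and $1/4$
respectively. So $c_n$ increases to $\mu/8$.

The following lemma extends the three-dimensional calculation in
\cite[Lemma 6.4]{GQ}.

\begin{lemma}\label{lem:family}
Along the family \eqref{eq:family}, the function $F+Cq$ has no local maximum
with $0<b<1$.
\end{lemma}

\begin{proof}
Differentiation gives
\[
\frac{\dd}{\dd b}(F+Cq)=\frac{mb(1-b^2)}{(m+b^2)^3}
\Bigl(3P\,\frac{b\sqrt{m+b^2}}{1+b}-4C\Bigr),
\]
and the last factor is strictly increasing.
\end{proof}

We also need the loss in Haagerup's bound at the flat vector of odd length.
Wallis's identity $W_nW_m=\pi/(2n)$ and \eqref{eq:hW} give
$h(y)M_n=\mu^2(1-y/2)$. For odd $n\ge5$, therefore,
\begin{align}
h(y)-M_n&=\mu\Bigl(\frac y2e^{\omega(y)}-2\sinh\omega(y)\Bigr)\notag\\
&\le\mu\Bigl(\frac y2\bigl(e^{y/4}-1\bigr)+\frac{y^3}{12}\Bigr)
\le\frac\mu8\,y^2\Bigl(1+\frac{4y}5\Bigr).\label{eq:gap}
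\end{align}
The last step uses $e^v-1\le v+\frac8{15}v^2$ for $0\le v\le1/20$.

\subsection{Proof of the third-moment theorem}

\begin{proof}[Proof of Theorem~\ref{thm:third}]
For even $n\ge4$ we have $h(y)=M_n$ and $\kappa(x_1)\ge\kappa(1)\ge1/16$. The
stated bound then follows from \eqref{eq:haagerup}. For $n=2$ we have
$F=3\sqrt{x_1}-2x_1^{3/2}$ with $x_1\ge1/2$, so
$-\mathrm dF/\mathrm dq=3/(4\sqrt{x_1})\ge3/4$, which is more than enough.

Let $n=m+1$ be odd and take $C=c_n$. By \eqref{eq:cn2}, $F+Cq$ has the same value
at $u_n$ and $u_m$. It suffices to show that every maximizer $x\ne u_n$ is a
permutation of $u_m$.

Suppose the largest coordinate $x_1$ occurs $k$ times. Let the remaining
$\ell=n-k\ge1$ coordinates have arithmetic mean $zx_1$.

\emph{Step 1: $z<4/27$.}
This is clear if the remaining coordinates all vanish. Otherwise let $I$ index
the largest coordinates and let $J$ be the rest of the support. Put
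$\beta_j=a_j/a_1$. Since $g''\ge0$, Lemma~\ref{lem:pair} and \eqref{eq:pair} give
\[
F_{ij}\le C+\frac{2Cz_+}\zeta=C\Bigl(3+\beta_j+\frac1{\beta_j}\Bigr),
\qquad i\in I,\ j\in J .
\]
On the other hand, Lemma~\ref{lem:cut}, maximality, and \eqref{eq:cn2} give
\[
\langle F_{ij}\rangle\ge\tfrac34F+Cq+CX>\tfrac34(F+Cq)>\tfrac34M_m>6C .
\]
Hence $\sum_{j\in J}\beta_j^2(\beta_j+\beta_j^{-1}-3)>0$. Equivalently,
\[
\sum_{j\in J}\beta_j^2<\sum_{j\in J}\beta_j(1-\beta_j)^2 .
\]
Each term on the right is at most $4/27$, which proves the claim.

\emph{Step 2: $\ell=1$.}
Suppose $\ell\ge2$. If $n=3$, then $x_1>27/35$ and $q>0.59$. By Cauchy--Schwarz,
$F+Cq\le\sqrt{3-2q}+0.175q$. This bound decreases in $q$ and is less than $1.46$
at $q=0.59$. Since $F+Cq>1.5$ at $u_2$, the point $x$ is not a maximizer.

Let $n\ge5$. Cauchy--Schwarz on the $\ell$ smaller coordinates and Step 1 give
\[
n\Delta_n\ge\frac{k\ell(1-z)^2}{(k+\ell z)^2}
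\ge\frac{(1-z_0)^2}{r+2z_0+z_0^2/r},\qquad z_0=\frac4{27},\quad r=\frac k\ell .
\]
The denominator is convex in $r$, and on $[\frac1{n-1},\frac{n-2}2]$ it is largest
at the right endpoint. Therefore
\begin{equation}\label{eq:far}
n^2\Delta_n\ge\frac{1058}{729}\cdot\frac{1-2y}{(1-46y/27)^2}
\ge\frac{1.45\,(1-2y)}{(1-1.7y)^2}.
\end{equation}
Appendix~\ref{app:third} deduces from \eqref{eq:far} that
\begin{equation}\label{eq:final}
\kappa(x_1)\,n^2\Delta_n>1+\frac{4y}5 .
\end{equation}
Now \eqref{eq:haagerup}, \eqref{eq:gap}, and $C<\mu/8$ give
\[
F+C\Delta_n\le h(y)-\frac\mu8\,\kappa(x_1)\Delta_n<M_n .
\]
Again $x$ is not a maximizer.

Thus $\ell=1$, and $x$ belongs to the family \eqref{eq:family} with $b<1$. By
Lemma~\ref{lem:family}, $b=0$.
\end{proof}

Since $c_3=5\sqrt3-6\sqrt2$ is the smallest of the constants $D_{3,n}$, this
also completes the proof of Corollary~\ref{cor:free}.

\section{The threshold for the one-spike principle}\label{sec:five}

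\begin{proof}[Proof of Proposition~\ref{prop:five}]
Let $v=(n-1,-1,\ldots,-1)$ and $x^\delta=u_n+\delta v$. For small $\delta>0$, the
point $x^\delta$ is the one-spike vector, and $x^{-\delta}$ has the same value of
$q$. We show that $F(x^{-\delta})>F(x^\delta)$.

Let $\varphi_\delta$ be the characteristic function of the sum associated with
$x^\delta$. The sums for $\pm\delta$ have equal second and fourth moments. For
$4<p<6$, the identity
\[
|\xi|^p=K_p\int_0^\infty\Bigl(1-\frac{\xi^2r^2}2+\frac{\xi^4r^4}{24}-\cos\xi r\Bigr)
\frac{\mathrm dr}{r^{p+1}}
\]
holds with some $K_p>0$ by scaling. It gives
\[
F(x^\delta)-F(x^{-\delta})=-K_p\int_0^\infty
\bigl(\varphi_\delta(r)-\varphi_{-\delta}(r)\bigr)\frac{\mathrm dr}{r^{p+1}} .
\]
Put $T(z)=\tan(\sqrt z)/\sqrt z$. Because $\sum_iv_i=0$, logarithmic
differentiation at $\delta=0$ yields
\[
\partial_\delta\varphi_\delta=0,\qquad
\partial_\delta^3\varphi_\delta
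=-\frac{r^6}2\cos^n\Bigl(\frac r{\sqrt n}\Bigr)\,T''\Bigl(\frac{r^2}n\Bigr)\sum_iv_i^3 ,
\]
with the second formula extended by continuity at the zeros of the cosine. Here
$\sum_iv_i^3>0$. For fixed $n$ and small $\delta$ we have
$\partial_\delta^3\varphi_\delta=O(\min(r^6,r^3))$. Taylor's formula and dominated
convergence therefore give, for some $K_{p,n}>0$,
\[
F(x^\delta)-F(x^{-\delta})=K_{p,n}I_n\delta^3+o(\delta^3),\qquad
I_n=\int_0^\infty\cos^{n-3}(r)\,N(r)\,r^{-p}\dd r,
\]
where
\[
N(r)=4r^5\cos^3(r)\,T''(r^2)=2r^2\sin r-3r\cos r+3\sin r\cos^2r .
\]
Note that $N(r)=O(\min(r^5,r^2))$ and $N(k\pi)=-3(-1)^kk\pi$.

Let $n\to\infty$ through even integers. The interval $[0,\pi/2]$ contributes
$O(n^{(p-5)/2})$ to $\sqrt n\,I_n$, and this tends to zero because $p<5$. For
$k\ge1$, the interval $|r-k\pi|\le\pi/2$ contributes $O(k^{2-p})$, uniformly in
$n$. By Laplace's method its contribution tends to $-3\sqrt{2\pi}\,(k\pi)^{1-p}$.
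Hence
\[
\sqrt n\,I_n\longrightarrow-3\sqrt{2\pi}\sum_{k\ge1}(k\pi)^{1-p}<0 .
\]
So $I_n<0$ for all large even $n$, as required.
\end{proof}

\section{Concluding perspective}

The sharp constant in \eqref{eq:stab} is set by different competitors in the
two regimes treated here. For $p>4$ and $n\ge3$ the competitor is a coordinate
vector, the point farthest from the flat one. For $p=3$ and odd $n$ it is the
nearby flat vector of length $n-1$, whose sum has an atom at zero. The lattice
structure of flat sums also defeats the one-spike principle below $p=5$. We
have not determined $D_p$ for $3<p<4$, nor the exact value of $D_{3,n}$ for
even $n\ge4$. Proposition~\ref{prop:five} concerns a fixed dimension, and it
does not decide whether the dimension-free envelope of \cite[Theorem 1.2]{GQ}
extends to $4<p<5$.

\appendix
\section{The scalar estimates}

\subsection{The Gaussian moment}\label{app:gauss}

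We prove \eqref{eq:mu}. Let $L(p)=\log\mu_p$, and let $\gamma_E$ be Euler's
constant. The values of the digamma function and the monotonicity of the
trigamma function give, for $p\ge4$,
\[
L'(4)=\frac43-\frac{\gamma_E+\log2}2<0.7,\qquad
L''(p)\le L''(4)=\frac{\pi^2}8-\frac{10}9<\frac18 .
\]
These constants also appear in \cite[Appendix C]{GQ}. Thus
$\mu_p\le3\exp(0.7\alpha+\alpha^2/16)$. This function of $\alpha$ has nonnegative
Taylor coefficients, and its value at $\alpha=1$ is less than $6.4325$. For
$0\le\alpha\le1$ it follows that
\[
\mu_p-1\le2+2.1\alpha+0.9225\alpha^2+0.41\alpha^3 .
\]
Since $\tau=2+\frac32\alpha+\frac14\alpha^2$, the right-hand side of \eqref{eq:mu}
is at least
\[
2+2.125\alpha+1.03\alpha^2+0.31\alpha^3 .
\]
The difference between these two polynomials is at least
$0.1(\alpha^2-\alpha^3)\ge0$.

\subsection{The third-moment comparison}\label{app:third}

We prove \eqref{eq:final}, where $0<y\le1/5$.

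Suppose first that $x_1\ge1/2$. Then $n^2\Delta_n\ge(nx_1-1)^2\ge(5x_1-1)^2$. Since
$\kappa$ decreases in $y$,
\[
\kappa(x_1)\,n^2\Delta_n\ge
\Bigl(\frac{43}{50}-\frac{23x_1}{60}-\frac{x_1^2}3\Bigr)(5x_1-1)^2 .
\]
The right-hand side is positive and log-concave on $[1/2,1]$. Its endpoint
values exceed $1.31$ and $2.29$, whereas $1+4y/5\le1.16$.

If $x_1<1/2$, then $\kappa(x_1)\ge\frac{19}{24}-\frac56y-y^2$. By \eqref{eq:far},
it is enough to show that
\[
1.45\,(1-2y)\Bigl(\frac{19}{24}-\frac56y-y^2\Bigr)-(1+0.8y)(1-1.7y)^2>0 .
\]
On expansion, the left-hand side is at least
\[
0.147-0.905y+0.79y^2+0.58y^3 .
\]
This polynomial decreases on $[0,1/5]$ and equals $0.00224$ at $y=1/5$.

\end{document}
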